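# A Short Proof That a Seller's Total Loss Can Be Minimized in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with unlimited stock posts one price per period, forever, to a buyer who buys whenever the price is at most a secret, constant valuation in $\{0,\dots,N\}$. The *total loss* of a pricing strategy is the profit it forgoes, summed over all periods and all valuations. How can the seller minimize it?

Belegradek, Kalpakis, and Yesha showed that an optimal strategy can be found in $O(N^3)$ time and $O(N^2)$ space. They first normalize strategies into search trees and then optimize over trees. We obtain the same dynamic program from one equation that holds for all strategies, with no normalization and no trees. The proof also covers the expected loss under any prior of full support. Separately, we show that the Knuth–Yao technique lowers the time to $O(N^2)$ in both cases.

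**Keywords:** *Posted prices, loss functions, dynamic programming, Bellman equation.*

## 1 Introduction

We give a short proof of the main theorem of Belegradek, Kalpakis, and Yesha [2, Theorem 3.2]. It concerns the following market:

- Supply and time are unlimited, and one unit is offered in each period.
- The buyer is not strategic and has a constant integer valuation between $0$ and $N$.
- The seller observes only whether each offer was accepted.

The theorem says that a strategy of minimum total loss can be computed in $O(N^3)$ time and $O(N^2)$ space. The strategy is *admissible*: it learns something in every period until it knows the valuation.

The proof in [2], the only earlier one we know, has two stages. The first [2, Lemma 2.1] repeatedly deletes uninformative periods from a strategy and represents the result as a binary search tree. The second restates the losses on trees, derives a recurrence for optimal trees, and rebuilds a tree from the resulting table. General priors are handled by a further calculation with conditional expectations.

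Closely related problems have been studied elsewhere. Aghion et al. [1] consider a monopolist who learns a reservation price by experiment. Karp et al. [4] and Kleinberg and Leighton [5] analyze the worst case of the same loss function. Leng and Kempe [7] give dynamic programs for the worst case of more general search costs.

Our approach is to write the optimality equation before restricting the strategies at all. In that generality the equation is immediate. It also rules out uninformative prices by itself, since such a price leaves the seller with the same problem and a positive extra loss. This device is standard for stochastic shortest paths; see Bertsekas and Tsitsiklis [3]. We use no result from that theory or from [2]. The final recurrence is the one in [2], so the simplification lies in its justification: one strict inequality replaces the first stage, and trees are never needed.

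Section 2 fixes the definitions, and Section 3 contains the whole proof. Section 4, which the proof does not use, improves the running time by the method of Knuth [6] and Yao [8]. Section 5 concludes.

## 2 Preliminaries

A *pricing algorithm* $\mathcal A$ is any rule that maps the sequence of deals and refusals so far to the next price. If the valuation is $X$ and the price is $k$, the loss in that period is

$$
\ell(X,k)=\begin{cases}X, & \text{if } X<k \text{ (refusal)},\\ X-k, & \text{if } X\ge k \text{ (deal)}.\end{cases} \tag{1}
$$

Let $loss_{\mathcal A}(X)\in[0,\infty]$ be the sum of these losses over all periods. The *total loss* of $\mathcal A$ is $\sum_{X=0}^N loss_{\mathcal A}(X)$.

We take prices in $\{0,\dots,N+1\}$. Other real prices are of no use, because rounding a price up and clipping it to this range changes no response and increases no loss. Arithmetic operations have unit cost.

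An *interval* $I$ is a possibly empty set of consecutive valuations. A price $k$ divides it into the part $I_{<k}$ that refuses and the part $I_{\ge k}$ that buys. We say that $k$ *splits* $I$ if both parts are non-empty, and we write $\ell(I,k)=\sum_{X\in I}\ell(X,k)$.

The valuations consistent with the history form the *current interval*. An algorithm is *admissible* if its price splits the current interval whenever that interval has more than one element.

## 3 Minimizing the Total Loss

First, we prove the main theorem.

**Theorem 3.1** *For every positive integer $N$, an admissible algorithm whose total loss on $[0,\dots,N]$ is minimum among all pricing algorithms can be found in $O(N^3)$ time and $O(N^2)$ space.*

**Proof:** Let $L(I)$ be the infimum of $\sum_{X\in I}loss_{\mathcal A}(X)$ over *all* pricing algorithms $\mathcal A$. It is finite, since the seller can start at price $N$ and lower it by one after each refusal. It is $0$ when $|I|\le1$.

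A pricing algorithm consists of a first price $k$ and two arbitrary pricing algorithms, one run against $I_{<k}$ and the other against $I_{\ge k}$. These can be chosen independently, so

$$
L(I)=\min_{0\le k\le N+1}\bigl\{\ell(I,k)+L(I_{<k})+L(I_{\ge k})\bigr\}. \tag{2}
$$

Let $I=[i,\dots,j]$ with $i<j$. If $k$ does not split $I$, then the term in braces is

$$\ell(I,k)+L(I)>L(I),$$

because the valuation $j$ loses $j-k>0$ when $k\le i$, and loses $j>0$ when $k>j$. Hence every minimizer in (2) splits $I$. Call the least one $K(I)$.

For splitting prices, the right side of (2) involves only shorter intervals, and $\ell(I,k)=(j-i+1)(i+j)/2-k(j-k+1)$. We can therefore tabulate $L$ and $K$ in order of increasing length. There are $O(N^2)$ intervals, and each takes $O(N)$ time.

The seller now posts $K(I)$ whenever the current interval is $I$, where $K(\{i\})=i$. This algorithm is admissible. When started from $I$, its losses on $I$ sum to $L(I)$, by (2) and induction on $|I|$. Taking $I=[0,\dots,N]$ completes the proof. ■

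Second, we note that the same proof handles a prior on the valuation, as considered in [2, Theorem 3.5].

**Theorem 3.2** *Let $w(0),\dots,w(N)$ be positive weights, for example a prior of full support. An admissible algorithm that minimizes $\sum_X w(X)\,loss_{\mathcal A}(X)$ among all pricing algorithms can be found, together with the minimum, in $O(N^3)$ time and $O(N^2)$ space.*

**Proof:** Insert the factor $w(X)$ in the sums defining $L(I)$ and $\ell(I,k)$. The strict inequality persists because $w(j)>0$. Prefix sums of $w(X)$ and $w(X)X$ give each $\ell(I,k)$ in constant time. Nothing else changes. ■

**Remark 1:** Positivity cannot be dropped. If $N=2$ and all the weight is on $X=1$, then always posting $1$ loses nothing, whereas an admissible algorithm must at some point post $2$ and lose $1$.

With zero weights, minimizing over splitting prices still gives the best *admissible* algorithm. To see this, define $L(I)$ using only algorithms that are admissible when started from $I$. For $|I|\ge2$, equation (2) then holds with $k$ restricted to splitting prices by definition.

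## 4 Reducing the Running Time

We now adapt the quadrangle-inequality argument of Yao [8]. Fix positive weights $w$; the total loss is the case $w\equiv1$. For $0\le a\le d\le N+1$, write $L(a,d)$ and $K(a,d)$ for the values of $L$ and $K$ on $\{a,\dots,d-1\}$, and put $K(a,a)=a$. Let $W(a,d)=\sum_{a\le X<d}w(X)$. For $a\le k\le d$, the term in braces in (2) is

$$
F(a,k,d)=\sum_{a\le X<d}w(X)X-kW(k,d)+L(a,k)+L(k,d).
$$

Thus $L(a,d)\le F(a,k,d)$, with equality at $k=K(a,d)$. For $a\le b\le c\le d$, define

$$
\Delta(a,b,c,d)=L(a,d)+L(b,c)-L(a,c)-L(b,d).
$$

For $a\le z\le d$ and $b\le y\le c$, expanding $F$ gives

$$
\begin{aligned}
&F(a,z,d)+F(b,y,c)-F(a,\min(y,z),c)-F(b,\max(y,z),d)\\
&\qquad=\begin{cases}(y-z)W(c,d)+\Delta(z,y,c,d), & \text{if } z\le y,\\ \Delta(a,b,y,z), & \text{if } z>y.\end{cases}
\end{aligned} \tag{3}
$$

**Lemma 4.1** *We have $\Delta(a,b,c,d)\ge0$ whenever $a\le b\le c\le d$. Consequently, (3) is never negative.*

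**Proof:** Use induction on $d-a$. If $d-a\le1$, then $a=b$ or $c=d$, so $\Delta=0$. Otherwise take $z=K(a,d)$ and $y=K(b,c)$. Then $\Delta(a,b,c,d)$ is at least the left side of (3). Since $a<z<d$, the right side is non-negative by the induction hypothesis. ■

**Theorem 4.2** *For the total loss, and for any positive weights, the algorithms of Theorems 3.1 and 3.2 can be found in $O(N^2)$ time and space.*

**Proof:** We claim that, for $d-a\ge3$,

$$
K(a,d-1)\le K(a,d)\le K(a+1,d). \tag{4}
$$

Put $z=K(a,d)$, and recall that $K$ is the least minimizer. If $y=K(a,d-1)>z$, then $F(a,z,d)\le F(a,y,d)$ and $F(a,y,d-1)<F(a,z,d-1)$. This makes (3) negative for $(b,c)=(a,d-1)$.

If $y=K(a+1,d)<z$, then $F(a,z,d)<F(a,y,d)$ and $F(a+1,y,d)\le F(a+1,z,d)$. This makes (3) negative for $(b,c)=(a+1,d)$. Both cases contradict Lemma 4.1, which proves (4).

An interval of length $2$ has only one splitting price. For longer intervals we search only the range (4). For each length $n\ge3$, the number of prices tried is

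$$
\sum_{a=0}^{N+1-n}\bigl(K(a+1,a+n)-K(a,a+n-1)+1\bigr),
$$

which telescopes to $O(N)$. Summing over $n$ gives $O(N^2)$. ■

## 5 Conclusions

For a constant valuation with unlimited time and supply, the optimality equation over all strategies shows at once that optimal prices are informative and that they can be tabulated. This proves the main theorem of [2] without its reduction to search trees. The maximum loss and the bounded-time and bounded-supply models of [2, Sections 4 and 5] are separate problems, which we have not treated.
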